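# HOW MUCH HISTORY MUST AN AGENT KEEP? BOUNDED RECALL UNDER DIFFUSIVE DISTRIBUTION SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the kernel of an episodic MDP diffuses at rate $\nu$, the information freshness principle recommends keeping $W_\nu\propto\nu^{-1/2}$ episodes of data. We ask how far this number can be lowered for an agent whose only data-dependent memory is its last $m$ trajectories. Suppose there are $S$ states, $A$ actions and horizon $H$, and that rewards are revealed only when visited. Up to logarithmic factors, we prove that every such agent loses $H\min\{1,S/m\}$ per episode on some MDP. For known $\nu$, we construct an agent that pays only this amount on top of the usual minimax rate, provided the total rate is below a fixed inverse polynomial in $S$, $A$ and $H$. The proviso is unnecessary when the numbers of actions and successor states are bounded. Under these conditions, the shortest window that permits minimax regret over long runs is $\sqrt{SW_\nu/A}\propto\nu^{-1/4}$, again up to logarithms. On separable MDPs, which include the known hard family, plain reward-weighted self-imitation attains the same exponent.

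**Keywords.** bounded recall; information freshness; diffusive distribution shift; dynamic regret; minimax lower bounds.

## 1 INTRODUCTION

Agents in changing environments often learn from a window of recent experience. A short window gives noisy estimates, while a long one contains outdated transitions. Anonymous (2026) quantify this tradeoff for tabular MDPs whose kernel diffuses at rate $\nu$. They show that the minimax cost of the shift is $H^{3/2}(SA\nu)^{1/4}$ per episode, up to logarithms and a lower-order term. They attain it by restarting every $W_\nu=\sqrt{SA}/(H\sqrt\nu)$ episodes, and interpret $W_\nu$ as the amount of history an agent should retain.

Their lower bound concerns regret, and does not say that a window of length $W_\nu$ is necessary. That length comes from charging a window of $m$ episodes the statistical error $H\sqrt{SA/m}$. The charge is correct for an agent that starts afresh every $m$ episodes. A trajectory, however, also records the agent's actions, and these were chosen using older data. Information can therefore outlive the trajectories that supplied it. Carrying it forward may require poor actions, so the question is how much regret it costs to remember.

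We make three contributions.

**A lower bound for bounded recall.** When rewards are revealed only on visits, every agent that keeps only $m$ trajectories loses at least $H\min\{1,S/m\}$ per episode on some stationary MDP, up to a logarithm. With known rewards we prove the bound $\min\{H,S/m\}$.

**A matching algorithm.** For known $\nu$, the algorithm RELAY replaces the cost $H\sqrt{SA/m}$ by $HS/m$. It is optimal in all parameters, up to logarithms, once the normalized regret per episode is at most $(SAH^4)^{-14}$. A simpler algorithm is optimal without this condition when the numbers of actions and successors are bounded. The required window grows as the square root of $W_\nu$.

**An example without coding.** On separable MDPs, an agent can simply repeat its recent actions in proportion to the rewards they earned. With a window of order $\sqrt{SAW_\nu}$, this attains the minimax rate.

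## 2 BOUNDED RECALL UNDER DIFFUSIVE DISTRIBUTION SHIFT

We recall the environment of Anonymous (2026) and then restrict what the agent may keep.

### 2.1 Model

Let $S,A,H\ge2$. Episode $k\in[K]$ starts from a known distribution $\rho$ and uses one kernel $P_k$ at all $H$ stages. The rewards $r_h(s,a)\in[0,1]$ are deterministic, do not depend on $k$, and are revealed only when visited. The kernel path is drawn independently of the agent's randomness and of the transition noise. Write $\|P-P'\|$ for the largest total-variation distance between corresponding rows.

**Assumption 2.1** (Diffusive distribution shift; Anonymous, 2026)**.** *For some $\nu\in[0,1]$ and all $k,j\ge1$ with $k+j\le K$,*
$$\mathbb E\big[\|P_{k+j}-P_k\|^2\mid P_1,\dots,P_k\big]\le\min\{1,\nu j\}.$$

The process has *at most $d$ successors* if, for each state–action pair, the supports of its rows over all episodes lie in one set of size $d$.

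### 2.2 Policy Learning Problem

Let $f_k(\pi)\in[0,1]$ be the expected return of a Markov policy $\pi$ in episode $k$, divided by $H$. With $f_k^\star=\max_\pi f_k(\pi)$, the dynamic regret is
$$\mathrm{Reg}_K=H\sum_{k=1}^K\big(f_k^\star-f_k(\pi_k)\big).$$
Let $\tau_k$ list the states, actions and rewards of episode $k$.

**Definition 2.2** (Recall)**.** *An agent has recall $m$ if $\pi_k$ is a function of $k$, of $\tau_{k-m},\dots,\tau_{k-1}$, and of a random seed independent of the environment.*

The agent may compute without limit, but it keeps no counts, estimates or policies between episodes. Our rates are expressed through
$$\varepsilon_0=\max\Big\{\sqrt{SA/K},\ (SAH^2\nu)^{1/4}\Big\},\qquad \varepsilon=\max\{\varepsilon_0,\ S/m\}.$$
Note that $SA/\varepsilon_0^2=\min\{K,W_\nu\}$. Even with unlimited recall, known $\nu$ and two successors, the minimax regret is $\Omega(HK\min\{1,\varepsilon_0\})$ (Anonymous, 2026, Theorem 4.2). Tildes hide powers of $\log(SAH(1+1/\varepsilon_0))$.

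## 3 THE COST OF REMEMBERING

This section gives the heuristic behind the results. Section 4 makes it precise.

**Keeping a policy.** A deterministic policy consists of $SH$ actions. An agent that gives up the reward of one episode can display any $H$ actions in it. It can therefore keep a policy indefinitely by spending $S$ episodes of every window on copying it. The cost is $HS/m$ per episode.

**Two time scales.** Suppose the agent could learn for $W$ episodes while paying only to keep a policy. Its loss per episode would be
$$H\sqrt{SA/W}+H^2\sqrt{\nu W}+HS/m.$$
The first two terms form the freshness objective and select $W=W_\nu$. The third is of the same order as their minimum when $m$ equals
$$m^\star=\frac{S}{\varepsilon_0}=\sqrt{\frac SA\min\{K,W_\nu\}}.$$

**Keeping the statistics.** An optimistic model-based learner stores far more than a policy. We avoid paying for this through a dichotomy. If two nearly optimal policies often disagree, the choice between them records a bit almost for free. If no such pair exists, learning is unusually fast, and the statistics can soon be discarded.

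## 4 LEARNING WITH BOUNDED RECALL

We describe RELAY, bound its regret, and then state the matching lower bound.

### 4.1 Algorithm Design

**Blocks and rounds.** The algorithm restarts in blocks of $W$ episodes. Each block is divided into rounds of $\ell\le m/2$ episodes. A round opens with *write episodes*, which spell out the learner's internal state at the start of that round. The remaining *work episodes* are the only ones that update this state. The agent recovers its current state by reading the previous round's message and replaying the work episodes since then. Rewards are rounded down to multiples of $1/W$, and ties are broken by a fixed rule.

**Two codes.** The *direct code* writes $H$ bits in one episode by playing a prescribed sequence in $\{1,2\}^H$, whatever the states. It is always read correctly. The *paired code* uses deterministic policies $\pi^0$ and $\pi^1$, and writes a bit $i$ by playing $\pi^i$ for $R$ episodes. The bit is read as $1$ exactly when some action in these episodes differs from what $\pi^0$ prescribes.

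**Pilot learner.** Let $L=2\log(2SAHW)$. Before its $t$-th work episode, the pilot has visited $(s,a)$ at stage $h$ a total of $N_t(h,s,a)$ times. It forms the stage-dependent empirical MDP with rewards divided by $H$. An unseen triple receives reward zero and a fixed next state. Define the bonus
$$b_t(h,s,a)=\min\Big\{2,\sqrt{SL/N_t(h,s,a)}\Big\},$$
which equals $2$ at unseen triples. Let $\hat f_t(\pi)$ and $\hat u_t(\pi)$ be the expected total reward and total bonus of $\pi$ in the empirical MDP. The pilot plays the deterministic maximizer of $\hat f_t+2\hat u_t$ found by backward induction.

**Algorithm 1** RELAY: one block

*Parameters:* $W=\lceil SA/\varepsilon^2\rceil$, $\ell=\lfloor S/(2\varepsilon)\rfloor$, $\kappa=SAH^4$, $\lambda=\kappa^{-4}$, $\theta=\kappa^{-7}$, $R=\lceil3\kappa^3L\rceil$.

1. Run the pilot for the smallest number of rounds that contain at least $(H^2\varepsilon)^{-2}$ work episodes. Let $n$ be the number of these episodes. Write the pilot's state in the direct code.
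2. Use the seed to choose $T$ uniformly from $[n]$. Before the pilot's $T$-th work episode, do the following.
   - Let $\pi^0$ be the pilot's current policy.
   - Let $\hat\delta(\pi)$ be the expected fraction of stages at which $\pi$ departs from $\pi^0$, in the empirical MDP.
   - Let $\pi^1$ be a deterministic maximizer of $G=\hat f_T+\lambda\hat\delta-2\hat u_T$.
   - Say that the test *passes* if $G(\pi^1)\ge\hat f_T(\pi^0)+2\hat u_T(\pi^0)+\theta$.
   - Add $\pi^0$, $\pi^1$ and the outcome to the state. These form the *header*.
3. After the pilot, discard its statistics. Open every round by writing the header in the direct code.
4. If the test failed, play $\pi^0$ in all remaining work episodes.
5. If it passed, run a fresh copy of MVP (Zhang et al., 2021) in the remaining work episodes. Write its state after the header, in the paired code.

### 4.2 Regret Guarantees and Minimax Optimality

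**Theorem 4.1** (Upper bound)**.** *Suppose Assumption 2.1 holds, $\nu$ is known, and $\varepsilon\le(SAH^4)^{-14}$. Then* RELAY *has recall $m$ and*
$$\mathbb E[\mathrm{Reg}_K]\le\widetilde O\Big(H\sqrt{SAK}+KH^{3/2}(SA\nu)^{1/4}+\frac{HSK}{m}\Big).$$

We have not optimized the polynomial in the hypothesis. The next theorem needs no such hypothesis and shows that the last term is unavoidable.

**Theorem 4.2** (Lower bound)**.** *Let $m,K\ge1$, and fix any agent with recall $m$.*

*(a) There is a stationary MDP with deterministic transitions on which*
$$\mathbb E[\mathrm{Reg}_K]\ge\frac{HK}{10}\min\Big\{1,\frac{S-1}{24\,m\log(2Am)}\Big\}.$$

*(b) If $S\ge4$ and the agent is given the rewards in advance, there is still such an MDP on which*
$$\mathbb E[\mathrm{Reg}_K]\ge\frac{HK}{20}\min\Big\{1,\frac{S-3}{24\,Hm\log(2AHm)}\Big\}.$$

**Lower-bound intuition.** Most episodes stay in one common state whose best action is known. The other states have hidden best actions and are visited so seldom that a typical window misses most of them. To act well there, the agent must record their best actions by making deliberate mistakes in the common state. Each mistake carries only logarithmically many bits.

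Dropping the pilot and the paired code gives a bound for all parameter values, with a larger coefficient on $1/m$.

**Proposition 4.3** (Upper bound without a smallness condition)**.** *Suppose Assumption 2.1 holds with at most $d$ successors, where $\nu$ and $d\le S$ are known. Some agent with recall $m$ satisfies*
$$\mathbb E[\mathrm{Reg}_K]\le\widetilde O\Big(HK\Big[\varepsilon_0+d\varepsilon_0^2+\frac{SA(1+d/H)}{m}\Big]\Big).$$

Stationary MDPs satisfy Assumption 2.1 for every $\nu$. Combining these three results with the lower bound quoted in Section 2.2 therefore gives the following.

**Corollary 4.4** (Minimax regret with recall $m$)**.** *For known $\nu$, the minimax regret of agents with recall $m$ is $\widetilde\Theta(HK\min\{1,\varepsilon\})$ in each of two cases:*

1. *unrestricted kernels, when $\varepsilon\le(SAH^4)^{-14}$;*
2. *at most $d\ge2$ successors, for all parameter values, with constants depending on $d$ and $A$.*

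**Discussion.** In either case, recall $\lceil m^\star\rceil$ suffices for regret $\widetilde O(HK\varepsilon_0)$. Conversely, suppose an agent guarantees regret $\gamma HK\varepsilon_0$, where $\gamma\varepsilon_0<1/10$. Theorem 4.2(a) then forces
$$m\log(2Am)\ge\frac{m^\star}{480\,\gamma}.$$
Thus, for $K\ge W_\nu$, the window can be cut from $W_\nu$ to $\sqrt{SW_\nu/A}$ and no further, up to logarithms. RELAY still accumulates evidence over $W_\nu$ episodes. What shrinks is the time for which any trajectory must be stored.

## 5 SHORT RECALL WITHOUT CODING

RELAY sends itself explicit messages. We now show that an ordinary learning rule attains the exponent $\nu^{-1/4}$ on a restricted class.

### 5.1 Algorithm Design

Call the MDPs *separable* if the following holds in every episode $k$. Each stationary deterministic policy $\varphi$, started at a state $s$ with $\rho(s)>0$, has a normalized value of the form $\mu_k(s,\varphi(s))$, and some such policy is optimal. Examples are contextual bandits, the survival family in the lower bound of Anonymous (2026), and our instance for Theorem 4.2(b).

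**Algorithm 2** IMITATE($n$)

1. Divide the episodes into generations of length $n$. Let $x_1(\cdot\mid s)$ be uniform.
2. In each episode of generation $j$, draw $\varphi(s)\sim x_j(\cdot\mid s)$ afresh for every $s$, and play $\varphi$.
3. Let $Z_j(s,a)$ be the total normalized return of the episodes of generation $j$ that began with $(s,a)$. Set $x_{j+1}(a\mid s)\propto1+Z_j(s,a)$.

This agent has recall $2n$. It never restarts, and it ignores the order of episodes within a generation.

### 5.2 Regret Guarantee

**Theorem 5.1** (Self-imitation)**.** *Suppose the MDPs are separable, Assumption 2.1 holds, and $\varepsilon_0\le1$. With $n=\lceil SA/\varepsilon_0\rceil$,* IMITATE *satisfies $\mathbb E[\mathrm{Reg}_K]\le\widetilde O(HK\varepsilon_0)$.*

**Why a short window suffices.** A single generation is too small to detect a value gap of size $\varepsilon_0$. The gap nevertheless tilts the action frequencies, and the next generation inherits the tilt. The recall used is at most $4Am^\star$. For fixed $A$ and $H$, and $S\ge4$, Theorem 4.2(b) shows that this is optimal on separable MDPs up to logarithms.

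## 6 CONCLUSION

Under the conditions of Corollary 4.4, keeping only $m$ trajectories costs $HS/m$ per episode, up to logarithms. Data then need to be stored for a time of order $\nu^{-1/4}$, although the evidence they contain is used for a time of order $\nu^{-1/2}$. We have not determined the exact rate for large action sets or unrestricted kernels outside the small-$\varepsilon$ regime. We also leave open whether it can be attained without knowing $\nu$.

## REFERENCES

Anonymous. Understanding information freshness in reinforcement learning under diffusive distribution shift. Submitted to ICLR 2027, 2026.

Celis, L. E., Krafft, P. M., and Vishnoi, N. K. A distributed learning dynamics in social groups. In *ACM Symposium on Principles of Distributed Computing*, 2017.

Cheung, W. C., Simchi-Levi, D., and Zhu, R. Reinforcement learning for non-stationary Markov decision processes: The blessing of (more) optimism. In *International Conference on Machine Learning*, 2020.

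Cover, T. M. A note on the two-armed bandit problem with finite memory. *Information and Control*, 12, 1968.

Dayan, P. and Hinton, G. E. Using expectation-maximization for reinforcement learning. *Neural Computation*, 9(2), 1997.

Garivier, A. and Moulines, E. On upper-confidence bound policies for non-stationary bandit problems. arXiv:0805.3415, 2008.

Immorlica, N., Lucier, B., Mobius, M., and Siderius, J. Online algorithms with limited data retention. arXiv:2404.10997, 2024.

Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

Li, G., Shi, L., Chen, Y., and Chi, Y. Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. arXiv:2110.04645, 2021.

Lyu, Z. and Huang, Z. Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922, 2026.

Peretz, R. The strategic value of recall. *Games and Economic Behavior*, 74(1), 2012.

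Robbins, H. A sequential decision problem with a finite memory. *Proceedings of the National Academy of Sciences*, 42, 1956.

Schneider, J. and Vodrahalli, K. Online learning with bounded recall. In *International Conference on Machine Learning*, 2024.

Strehl, A. L. and Littman, M. L. An analysis of model-based interval estimation for Markov decision processes. *Journal of Computer and System Sciences*, 74(8), 2008.

Tsybakov, A. B. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32(1), 2004.

Zhang, Z., Ji, X., and Du, S. S. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. In *Conference on Learning Theory*, 2021.

## A Appendix Organization

Appendix B reviews earlier work, and Appendix C collects two imported results and two elementary tools. Appendices D and E prove the general upper bounds. Appendix F proves the lower bound and uses none of the preceding material. Appendix G analyzes self-imitation.

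## B Related Work

**Windows in nonstationary learning.** Sliding-window and restart methods estimate the environment from retained samples (Garivier and Moulines, 2008; Cheung et al., 2020). The closest work is Anonymous (2026), whose model, unlimited-recall lower bound and analysis of MVP we use. With recall $m<W_\nu$, their guarantee contains the term $HK\sqrt{SA/m}$. Our lower bound covers every rule that reads the window, and our upper bounds improve the exponent of $m$.

**Bounded recall and data retention.** Bandit rules based on the last few plays go back to Robbins (1956), and Cover (1968) showed that a clock helps greatly. Storing information in one's own past actions is an established idea in repeated games (Peretz, 2012). Immorlica et al. (2024) store information in the choice of retained samples and obtain retention times polylogarithmic in the accuracy for estimation. In our setting storage costs reward, which forces a polynomial retention time. Schneider and Vodrahalli (2024) prove a $1/\sqrt m$ rate for full-information learners that recall only reward vectors, and ask about partial feedback. To our knowledge, the $S/m$ rate for MDPs and the dichotomy used to attain it are new.

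**Space-bounded learning.** Another line of work limits the size of a freely writable memory (Li et al., 2021; Lyu and Huang, 2026). Our agent has no such memory. The pilot uses standard exploration bonuses (Strehl and Littman, 2008), and its fast rate resembles those obtained under margin conditions (Tsybakov, 2004). We assume no margin, since its absence supplies the paired code.

**Imitation.** Algorithm 2 is a smoothed version of the reward-weighted update of Dayan and Hinton (1997). Celis et al. (2017) relate finite-population imitation to multiplicative weights. We use the same logarithmic potential as that method to obtain the minimax rate under shift with generations of size $SA/\varepsilon_0$.

## C Imported Results and Basic Tools

Regret and values in the proofs are divided by $H$, and $\lesssim$ hides universal constants. We set $P_k=P_K$ for $k>K$, so that an incomplete final block may be completed. For an interval $I$, put
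$$D(I)=\max_{k,k'\in I}\|P_k-P_{k'}\|,\qquad\Gamma(I)=HD(I).$$
Rounding the rewards changes each value by at most $1/W$, and hence the regret of a block by at most one. In Appendices D and E we treat the rounded rewards as exact.

### C.1 Imported results

**Lemma C.1** (Anonymous, 2026, Lemma F.1)**.** *Under Assumption 2.1, every deterministic interval $I$ satisfies $\mathbb E[D(I)^2]\lesssim\nu|I|\log^2(2|I|)$.*

**Lemma C.2** (Anonymous, 2026, Proposition G.2)**.** *Fix a kernel path with at most $d\le S$ successors and an interval $I$ of $W$ episodes. Run a fresh copy of MVP on a predetermined subset of $I$, updating it only there. Its expected regret on that subset is at most*
$$\big(\sqrt{SAW}+dSA+W\Gamma(I)\big)\,\mathrm{polylog}(SAHW).$$

*Source and adaptation.* Add the optimism and prediction inequalities of that proposition, with $W$ episodes in total and failure probability $1/W$. Optimal values in $I$ differ by at most $\Gamma(I)$. Initially unknown rewards are covered in their Appendix G.1. □

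This version of MVP stores the observed rewards and two counts per observed transition: the running count and its value at the last doubling. Its state therefore takes $O((dSA+SAH)L)$ bits.

### C.2 Basic tools

**Lemma C.3** (Simulation identity; cf. Kearns and Singh, 2002)**.** *Let $V,V'$ be the values of one policy in two models with stage-dependent kernels $Q,Q'$ and rewards $g,g'$. Then*
$$V_h(s)-V'_h(s)=\mathbb E_Q\Big[\sum_{j\ge h}\big(g_j-g'_j+(Q_j-Q'_j)V'_{j+1}\big)(s_j,a_j)\ \Big|\ s_h=s\Big].$$

*Proof.* Subtract the two Bellman equations and iterate. □

In particular, the normalized value of a policy varies by at most $\Gamma(I)$ over $I$, from any starting point and for any rewards in $[0,1]$. Its suboptimality varies by at most $2\Gamma(I)$.

**Lemma C.4** (Relaying a state)**.** *Consider an ideal agent that follows the round structure of Section 4.1 but also has free access to its internal state. If $2\ell\le m$, an agent with recall $m$ can reproduce its play in each block until a written bit is first misread.*

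*Proof.* The state at the start of a block is known. In every later round, the window contains the whole previous round and the elapsed part of the current one. The clock and the header determine which episodes are write episodes.

Reading the previous message and replaying that round's work episodes gives the state that must now be written. Replaying the current round's work episodes gives the current state. If a message cannot be parsed, the agent plays a fixed policy. □

## D Proof of Theorem 4.1

There are at most $2K/W$ blocks, so it suffices to bound the expected regret of one block by $\widetilde O(W\varepsilon)$. We analyze the ideal agent and account for misread bits at the end. Write $D$ and $\Gamma$ for the quantities of this block.

**Step 1: Check the schedule and discard rare events.**

The hypothesis gives $L\lesssim\log(1/\varepsilon)$ and $\kappa^4\varepsilon\le\varepsilon^{5/7}$. In one round, the numbers of write episodes are

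- $O(S^2AL)$ for the pilot's state;
- $O(SL)$ for the header;
- $O(S\kappa L\cdot R)=O(S\kappa^4L^2)$ for the state of MVP.

If $\varepsilon$ is below a small universal constant, then $\ell\ge S/(3\varepsilon)$ and the write episodes fill at most half of a round. Otherwise the claimed bound holds for any policy, and we let RELAY play a fixed one.

Since $\ell\le(H^2\varepsilon)^{-2}$, we have $n\le2(H^2\varepsilon)^{-2}$. Thus
$$n\kappa\le2W,\tag{1}$$
and the pilot fits inside the block.

Because $H^2\nu W\le2\varepsilon^2$, Lemma C.1 gives
$$\mathbb E[\Gamma^2]\lesssim L^2\varepsilon^2.\tag{2}$$
By Markov's inequality, $\mathbb P(\Gamma>\theta/6)\lesssim\kappa^{14}L^2\varepsilon^2\le L^2\varepsilon$.

Condition on the kernel path. Apply the Azuma–Hoeffding inequality to each triple $(h,s,a)$, each sample size $N\le n$, and each set of next states. With probability at least $1-1/W$, every empirical row based on $N$ samples is within $\sqrt{SL/N}$ in total variation of the average of the rows that generated them. Let $\hat r_t,\hat P_t$ denote the empirical model. On this event, for every kernel $P$ of the block and every triple, seen or unseen,
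$$|\hat r_t-r/H|+d_{\rm TV}(\hat P_t,P)\le b_t+D.\tag{3}$$
Let $\Omega$ be the event that (3) holds for all $t$ and that $\Gamma\le\theta/6$. Then $\mathbb P(\Omega^c)\lesssim L^2\varepsilon$.

**Step 2: Bound the error of the pilot.**

Fix a work episode $t$ of the pilot and work on $\Omega$. Write $\pi_t$ for its policy and $\pi^\star$ for a deterministic optimal policy of that episode. Let $f(\pi)$ and $u(\pi)$ be the expected total reward and total bonus under that episode's true kernel. We drop $t$ from $\hat f_t$ and $\hat u_t$.

Apply Lemma C.3 with the empirical model first and the true model second. True values lie in $[0,1]$, so (3) gives
$$|\hat f(\pi)-f(\pi)|\le\hat u(\pi)+\Gamma.\tag{4}$$
Apply it again with the true kernel first and reward $b_t$ in both models. These values lie in $[0,2H]$, so
$$\hat u(\pi)\le u(\pi)+2H(u(\pi)+\Gamma).$$
By (4) and the choice of $\pi_t$,
$$f(\pi^\star)+\hat u(\pi^\star)-\Gamma\le\hat f(\pi_t)+2\hat u(\pi_t)\le f(\pi_t)+3\hat u(\pi_t)+\Gamma.\tag{5}$$
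Consequently,
$$f(\pi^\star)-f(\pi_t)+\hat u(\pi^\star)\le3\hat u(\pi_t)+2\Gamma\le9H\big(u(\pi_t)+\Gamma\big).\tag{6}$$
Backward induction makes $\pi_t$ a maximizer from every stage and state. Hence (4)–(6) hold from every starting point, as well as from $\rho$.

Let $w_t$ be the expectation of $(\sum_hb_t(h,s_h,a_h))^2$ in episode $t$, given the kernel path and the past. Define $\xi_t=9H(\sqrt{w_t}+\Gamma)$. From the initial distribution, (5) and (6) give
$$f(\pi^\star)-f(\pi_t)\le\xi_t,\qquad\hat u(\pi^\star)\le\xi_t,\qquad-\Gamma\le\hat f(\pi_t)+2\hat u(\pi_t)-f(\pi^\star)\le\xi_t.\tag{7}$$

The counts at successive visits to a triple are $0,1,2,\dots$. Whether or not $\Omega$ holds, the squared bonuses collected there sum to at most $4+SL(1+\log n)\lesssim SL^2$. Cauchy–Schwarz over the stages gives $\sum_t\mathbb E[w_t]\lesssim S^2AH^2L^2$. Put $\xi=\xi_T$. Since $T$ is uniform and $n\ge(H^2\varepsilon)^{-2}$, this bound and (2) yield
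$$\mathbb E[\xi^2]\lesssim S^2AH^8L^2\varepsilon^2\le\kappa^2L^2\varepsilon^2.\tag{8}$$

**Step 3: Localize the error to disagreements.**

Take $t=T$, so that $\pi_t=\pi^0$. Run $\pi^0$ under that episode's kernel, and let $\sigma$ be the first stage at which it departs from $\pi^\star$. Let $q$ be the probability that such a stage exists.

The two policies induce the same law up to the state $s_\sigma$. Their value difference is therefore the expected difference of their values from $(\sigma,s_\sigma)$, taken on the event $\sigma\le H$. Apply (6) from that point and then use Cauchy–Schwarz:
$$f(\pi^\star)-f(\pi^0)\le9H\,\mathbb E\Big[\mathbf 1\{\sigma\le H\}\Big(\sum_{h\ge\sigma}b_T(h,s_h,a_h)+\Gamma\Big)\Big]\le\xi\sqrt q.\tag{9}$$
The expectation here is over this one trajectory.

**Step 4: Analyze the test.**

Let $\delta(\pi)$ be the counterpart of $\hat\delta(\pi)$ under the true kernel. It is the normalized value of the reward $\mathbf 1\{a\ne\pi^0_h(s)\}$, so it also satisfies (4). As $\lambda\le1$,
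$$f(\pi)+\lambda\delta(\pi)-4\hat u(\pi)-2\Gamma\le G(\pi)\le f(\pi)+\lambda\delta(\pi)+2\Gamma.\tag{10}$$

*Suppose the test fails.* By (7), $G(\pi^\star)\le G(\pi^1)<f(\pi^\star)+\xi+\theta$. The left side of (10), together with $\hat u(\pi^\star)\le\xi$ and $2\Gamma\le\xi$, gives $\lambda\delta(\pi^\star)\le\theta+6\xi$. Therefore
$$q\le H\delta(\pi^\star)\le H\kappa^{-3}(1+6\xi/\theta)\le\kappa^{-2}(1+3\xi/\theta)^2.$$
Substituting in (9),
$$f(\pi^\star)-f(\pi^0)\le\xi/\kappa+3\kappa^6\xi^2.\tag{11}$$

*Suppose the test passes.* By (7), $G(\pi^1)\ge f(\pi^\star)-\Gamma+\theta$. The right side of (10) and $\Gamma\le\theta/6$ give
$$\lambda\delta(\pi^1)\ge f(\pi^\star)-f(\pi^1)+\theta/2.$$
Thus $\pi^1$ is $\lambda$-optimal and $\delta(\pi^1)\ge\kappa^{-3}/2$. Under any other kernel of the block, this last value falls by at most $\Gamma\le\kappa^{-3}/6$.

Each episode of $\pi^1$ therefore departs from $\pi^0$ with probability at least $\kappa^{-3}/3$. A zero is never misread, and a one is misread with probability at most $(1-\kappa^{-3}/3)^R\le e^{-L}$. Given $\Omega$, the probability of any misread bit in the block is at most $We^{-L}\le1/W$.

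**Step 5: Add the costs.**

The block has $O(W\varepsilon/S)$ rounds, of which $O(n\varepsilon/S)$ belong to the pilot. On $\Omega$, the ideal agent's expected regret has the following parts.

- The pilot's write episodes cost $O(n\varepsilon SAL)$, which is $O(WL\varepsilon)$ by (1).
- Its work episodes cost at most $n\mathbb E[\xi]\lesssim WL\varepsilon$, by (1), (7) and (8).
- The headers cost $O(WL\varepsilon)$.
- If the test fails, the remaining work episodes cost at most
$$W\,\mathbb E[\xi/\kappa+3\kappa^6\xi^2+2\Gamma]\lesssim W(L\varepsilon+\kappa^8L^2\varepsilon^2)\lesssim WL^2\varepsilon.$$
- If it passes, the paired code uses $O(W\kappa^4L^2\varepsilon)$ episodes, each with regret at most $\lambda+\xi+2\Gamma$. They cost
$$O\big(W\kappa^4L^2\varepsilon\,(\kappa^{-4}+\kappa L\varepsilon)\big)=O(WL^3\varepsilon).$$
- If it passes, the work episodes of MVP are determined once the pilot ends. By Lemma C.2 with $d=S$, and by (2), they cost $\widetilde O(\sqrt{SAW}+S^2A+W\varepsilon)=\widetilde O(W\varepsilon)$.

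By Lemma C.4, the agent with recall $m$ coincides with the ideal agent unless a bit is misread. That event and $\Omega^c$ add $O(WL^2\varepsilon)$. Summing over blocks and multiplying by $H$ proves the theorem. □

## E Proof of Proposition 4.3

We may assume $\varepsilon_0\le1$. Take $W=\lceil SA/\varepsilon_0^2\rceil$ and $\ell=\lfloor m/2\rfloor$. In each block, run a fresh MVP copy and write its state in the direct code. This takes $B=O(SA(1+d/H)L)$ episodes per round. If $B>\ell$, the claimed bound is trivial.

Otherwise Lemma C.4 applies, and no bit is misread. The write episodes of a block cost at most
$$(W/\ell+1)B\lesssim WB/m+dSAL.$$
By Lemmas C.1 and C.2, its work episodes cost $\widetilde O(W\varepsilon_0+dSA)$ in expectation. Now use $dSA\le Wd\varepsilon_0^2$ and sum over at most $2K/W$ blocks. □

## F Proof of Theorem 4.2

We bound the entropy of a window from above in terms of regret, and from below in terms of the agent's accuracy in rare states. Entropy is measured in nats and written $\mathrm{Ent}$. The argument holds for each value of the seed, so we fix one.

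**Step 1: Construct the MDP.**

Let $N=S-1$ and
$$p=\min\Big\{1,\frac{N}{24\,m\log(2Am)}\Big\},\qquad\Lambda=\log\frac{2e^2AN}{p}.$$
The states are $g,x_1,\dots,x_N$, and all are absorbing. An episode starts at $g$ with probability $1-p$ and at each $x_i$ with probability $p/N$. Draw independent uniform labels $U_{i,h}\in\{1,2\}$. The reward is one for action $1$ at $g$, one for action $U_{i,h}$ at $x_i$ in stage $h$, and zero otherwise.

We will use the inequality
$$mp\Lambda\le N/4.\tag{12}$$
To check it, put $\Lambda_0=\log(2Am)\ge\log4$. The map $y\mapsto y\log(2e^2A/y)$ increases on $(0,1]$, and $p/N\le1/(24m\Lambda_0)$. Hence
$$\frac{mp\Lambda}{N}\le\frac{\Lambda_0+\log(24e^2)+\log\Lambda_0}{24\Lambda_0}\le\frac14.$$

Let $z_k$ be the expected normalized regret in episode $k$, averaged over $U$. It equals the expected fraction of stages with reward zero.

**Step 2: Bound the entropy of a trajectory.**

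A variable that leaves a default value with probability $q$, and then takes at most $M$ values, has entropy at most $q\log(eM/q)$. The trajectory $\tau_k$ is determined by three items.

1. Its initial state, whose entropy is at most $p\log(eN/p)$.
2. If it starts at $x_i$, the labels $U_{i,\cdot}$ and its $H$ actions. Their entropy given the initial state is at most $pH\log(2A)$.
3. The variables $Y_1,\dots,Y_H$, where $Y_h$ is the stage-$h$ action if the episode starts at $g$, and is $1$ otherwise.

Let $q_h=\mathbb P(Y_h\ne1)$, so that $\sum_hq_h\le Hz_k$. Since $q\log(ep/q)\le p$ for every $q$, we have $\mathrm{Ent}(Y_h)\le q_h\log(A/p)+p$. Adding the three contributions gives
$$\mathrm{Ent}(\tau_k)\le H\Lambda(p+z_k).\tag{13}$$

**Step 3: Bound the entropy of a window from below.**

Let $X_k$ be the window available before episode $k$. It determines $\pi_k$. Define the average error
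$$e_k=\frac1{NH}\sum_{i,h}\mathbb E\big[1-\pi_{k,h}(U_{i,h}\mid x_i)\big].$$
The initial state is independent of $(U,X_k)$, so $z_k\ge pe_k$.

Suppose the best guess of a binary label from $X_k$ is wrong with probability $q$. Coding the label with probability $3/4$ on that guess shows that its conditional entropy is at most $\log(4/3)+q\log3$. The best guess is at least as accurate as an action drawn from $\pi_k$. Since the labels are independent,
$$\mathrm{Ent}(X_k)\ge\sum_{i,h}\big(\log2-\mathrm{Ent}(U_{i,h}\mid X_k)\big)\ge NH\big(\log\tfrac32-e_k\log3\big).\tag{14}$$

**Step 4: Compare the two bounds.**

Each trajectory belongs to at most $m$ windows, so $\sum_k\mathrm{Ent}(X_k)\le m\sum_k\mathrm{Ent}(\tau_k)$. Let $\bar z$ be the average of the $z_k$. Then (12)–(14) give
$$\log\tfrac32-\frac{\bar z}{p}\log3\le\frac14\Big(1+\frac{\bar z}{p}\Big).$$
If $\bar z\le p/10$, the left side exceeds $0.29$ while the right side is at most $0.275$. Hence $\bar z>p/10$. Averaging over the seed and then fixing a worst value of $U$ proves (a).

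**Step 5: Move the labels into the transitions.**

For (b), let $N=S-3$ and add absorbing states *win* and *lose*. They pay one and zero respectively under every action. The state $g$ is unchanged. State $x_i$ pays zero, and moves to *win* under a single hidden action $U_i\in\{1,2\}$ and to *lose* otherwise. The rewards no longer depend on $U$.

Define $p$ with $Hm$ in place of $m$, so that $Hmp\Lambda\le N/4$. Inequality (13) still holds. Let $e_k$ be the average first-stage error over the $N$ labels. An error loses $H-1\ge H/2$ units of reward, so $z_k\ge pe_k/2$. Inequality (14) holds with $N$ in place of $NH$. Step 4 now gives
$$\log\tfrac32-\frac{2\bar z}{p}\log3\le\frac14\Big(1+\frac{\bar z}{p}\Big),$$
which forces $\bar z>p/20$. □

## G Proof of Theorem 5.1

**Step 1: Record an inequality for smoothed counts.**

Let $Z$ be a sum of independent $[0,1]$-valued variables with $\mathbb EZ>0$. Convexity gives $t^y\le1-(1-t)y$ for $t\in(0,1]$ and $y\in[0,1]$. Therefore
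$$\mathbb E\frac1{1+Z}=\int_0^1\mathbb E[t^Z]\,dt\le\int_0^1e^{-(1-t)\mathbb EZ}\,dt\le\frac1{\mathbb EZ}.$$
By Jensen's inequality, $\mathbb E\log(1+Z)\ge\log\mathbb EZ$.

**Step 2: Follow the weight of one good action.**

Condition on the kernel path. Consider a stretch of $J=\lceil1/\varepsilon_0\rceil$ consecutive generations, and let $\Gamma$ belong to this stretch. Fix $s$ with $\rho(s)>0$. Let $a^\star$ be a best action at $s$ in the first episode of the stretch, and let $y$ be its value minus $\Gamma$. Throughout the stretch,
$$\mu_k(s,a^\star)\ge y,\qquad\max_a\mu_k(s,a)\le y+2\Gamma.$$
Let $v_j$ be the average of $\sum_ax_j(a\mid s)\mu_k(s,a)$ over the episodes of generation $j$. Put $\Phi_j=\log x_j(a^\star\mid s)$.

Suppose $y>0$. Given earlier generations, the episodes of generation $j$ are independent. Apply Step 1 to the numerator of $x_{j+1}(a^\star\mid s)$ and Jensen's inequality to its denominator:
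$$\mathbb E[\Phi_{j+1}-\Phi_j\mid\text{past}]\ge\log\frac{n\rho(s)y}{A+n\rho(s)v_j}\ge1-\frac{A+n\rho(s)v_j}{n\rho(s)y}.$$
Always $-\log(n+A)\le\Phi_j\le0$. Multiply by $\rho(s)y$, sum over the stretch, and use $y\le1$ to obtain
$$\sum_j\rho(s)\,\mathbb E[y-v_j]\le\frac{JA}{n}+\rho(s)\log(n+A).$$
This inequality is trivial when $y\le0$.

**Step 3: Sum over states and stretches.**

Summing over $s$ shows that the average regret per episode in the stretch is at most
$$\frac{SA}{n}+\frac{\log(n+A)}{J}+2\Gamma.$$
The stretch has $nJ\le4SA/\varepsilon_0^2$ episodes. Hence $H^2\nu nJ\le4\varepsilon_0^2$, and Lemma C.1 gives $\mathbb E[\Gamma]=\widetilde O(\varepsilon_0)$. The other two terms are also $\widetilde O(\varepsilon_0)$.

Finally, $nJ\le4K$, so consecutive stretches of total length at most $5K$ cover the run. Multiplying by $H$ proves the theorem. □
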